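# Pyramidal Width Withstands Vertex Deletion in the Cube but Not in the Birkhoff Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao showed in 2026 that deleting a vertex can decrease the pyramidal width of a polytope, contrary to a conjecture of Lacoste-Julien and Jaggi. We determine how much can be lost when the deletions start from a standard polytope. Let $\delta_k(Q)$ be the least pyramidal width obtainable by deleting at most $k$ vertices of $Q$. For the unit cube and $k\le d^3$,
$$\delta_k([0,1]^d)=\frac{2^{-\Theta(k^{1/3})}}{\sqrt d},$$
and we find the order of the exponent for every larger $k$ as well. For matroid base polytopes, the worst exponent is $k^{1/2+o(1)}$. The $n\times n$ Birkhoff polytope $\mathcal B_n$ has width about $2/n$, but
$$\delta_1(\mathcal B_n)=2^{-\Theta(n^2)}.$$
The lower bounds come from small integer normals for hyperplanes that cut off few vertices. The upper bounds come from explicit faces.

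## 1. Introduction

The linear convergence rates of several Frank–Wolfe variants on a polytope depend on its *pyramidal width*, introduced by Lacoste-Julien and Jaggi [10]. The exact width is known for only a few families. It is $1/\sqrt d$ for the unit cube [10] and $1/\sqrt{\lfloor n^2/4\rfloor}$ for the Birkhoff polytope [4].

Lacoste-Julien and Jaggi conjectured that inserting a vertex never increases the width. Every polytope obtained from the cube by deleting vertices would then have width at least $1/\sqrt d$. Zhao [16] gave a counterexample in $\mathbb R^3$ with ratio about $1.41$, and asked what survives for restricted families. Peña and Wirth [13, Section 7] gave an example with a drastic change. Rademacher and Shu [14] observed that the flat $0/1$-simplices of Alon and Vũ [1] have width at most $d^{-(1/2-o(1))d}$. Those simplices retain only $d+1$ vertices of the cube.

These examples leave open how much of a known width is inherited after $k$ deletions. We answer this for three families.

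1. For the cube, we determine the logarithm of the worst loss up to a constant factor, for all $d$ and $k$. The loss is at most $2^{O(k^{1/3})}$ in every dimension, and the exponent $1/3$ is optimal.
2. For all matroid base polytopes, we prove a bound with exponent $k^{1/2+o(1)}$. Spanning trees show that $1/2$ is optimal.
3. For the Birkhoff polytope, deleting any one vertex leaves width $2^{-\Theta(n^2)}$, which is exponentially small in the dimension.

The closest earlier work on the cube is due to Benchetrit, Fiorini, Huynh and Weltge [3], and concerns facet coefficients. When $k$ points are deleted, the proof of their Lemma 9 bounds these coefficients by $2^{O(\sqrt k\log k)}$. Their Proposition 7 gives examples of size $2^{\Omega(k^{1/6})}$. Our results close this gap.

Section 2 describes the width by certificates, and Section 3 states the theorems. Section 4 gives two tools for finding small integer certificates. Sections 5–7 treat the three families.

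## 2. Pyramidal width and certificates

Norms are Euclidean unless indicated, and logarithms are binary. All implied constants are absolute. Let $R$ be a polytope with vertex set $V(R)$ and at least two vertices. Peña and Rodríguez [12, Theorems 1 and 2] proved that
$$\operatorname{PWidth}(R)=\min_F\operatorname{dist}\bigl(F,\operatorname{conv}(V(R)\setminus F)\bigr),$$
where $F$ ranges over the nonempty proper faces. The minimum is unchanged if the first argument $F$ is replaced by its affine hull [13, Lemma 3.3], a fact that originates in [9].

A *certificate* of $F$ is a pair $(w,t)$ such that
$$w^\top v=t\quad(v\in V(F)),\qquad w^\top v\ge t+1\quad(v\in V(R)\setminus F).$$
Let $p\in\operatorname{aff}F$ and $q\in\operatorname{conv}(V(R)\setminus F)$ be closest points. Every certificate satisfies $\|w\|\,\|q-p\|\ge1$, and $w=(q-p)/\|q-p\|^2$ gives a certificate with equality. Therefore
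$$\frac1{\operatorname{PWidth}(R)}=\max_F\ \min\{\|w\|:(w,t)\text{ is a certificate of }F\}.\tag{1}$$

For $X\subseteq V(Q)$, put $Q_X=\operatorname{conv}(V(Q)\setminus X)$. Define
$$\delta_k(Q)=\min_{|X|\le k}\operatorname{PWidth}(Q_X),$$
where at least two vertices must remain. The conjecture of [10] asserted that $\delta_k(Q)=\operatorname{PWidth}(Q)$.

## 3. The three deletion bounds

**Theorem 3.1 (The cube).** *For $d\ge3$ and $1\le k\le2^d-2$,*
$$\log\frac{\operatorname{PWidth}([0,1]^d)}{\delta_k([0,1]^d)}=
\begin{cases}\Theta(k^{1/3}),&k\le d^3,\\[2pt]
\Theta\!\left(d\log\dfrac{\log k}{\log d}\right),&k>d^3.\end{cases}$$

**Theorem 3.2 (Matroids).** *Let $Q$ be the base polytope of a matroid with $d$ elements and at least two bases. For every $k\ge1$,*
$$\delta_k(Q)\ge d^{-3/2}\,2^{-O(\sqrt k\,\log^{3/2}(2k))}.$$
*If $Q$ is the spanning tree polytope of $K_n$, $m\ge3$ and $n\ge3m+1$, then $\delta_{13m^2}(Q)\le2^{2-m}$.*

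**Theorem 3.3 (The Birkhoff polytope).** *Let $n\ge58$, and let $P$ be the convex hull of all but one of the $n\times n$ permutation matrices. Then*
$$n^{-3}\,3^{-n(n-1)/2}\le\operatorname{PWidth}(P)\le2^{\,2-\lfloor n/58\rfloor^2}.$$

## 4. Integer certification of faces

Let $Q$ be a $0/1$-polytope. For an affine function $g$ on $\operatorname{aff}Q$, let $N(g)$ be the set of vertices where $g<0$. The *zeros* of $g$ are the vertices where $g=0$.

Call $g$ a *cut* if its zeros affinely span a hyperplane of $\operatorname{aff}Q$. Any affine function that vanishes at the zeros of a cut is a multiple of that cut. A cut with $N(g)=\emptyset$ defines a facet of $Q$.

The first tool is the standard conformal decomposition [15].

**Lemma 4.1 (Decomposition into cuts).** *Every nonzero affine function $f$ on $\operatorname{aff}Q$ is a sum of linearly independent cuts $g_i$ such that, at each vertex, each $g_i$ either vanishes or has the sign of $f$.*

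*Proof.* The affine functions with this sign property form a pointed polyhedral cone in a space of dimension $\dim Q+1$. On an extreme ray, $\dim Q$ linearly independent vertex evaluations vanish, so the ray is spanned by a cut. Apply Carathéodory's theorem. ∎

Given a nonempty proper face $F$ of $Q_X$, choose $f$ to vanish on $F$ and be positive at the other vertices of $Q_X$. Then $N(g_i)\subseteq X$ for every $i$. Rescale each $g_i$ by a positive factor to the form $w_i^\top x-t_i$ with integer coefficients. Then
$$\Bigl(\sum_i w_i,\ \sum_i t_i\Bigr)\ \text{is a certificate of }F.\tag{2}$$
It therefore suffices to bound the coefficients of cuts with few negative vertices.

The second tool says that only the terms beyond two per equation contribute to such a bound. Its proof uses the usual doubling of variables for two-variable constraints [8].

**Lemma 4.2 (Charged terms).** *Consider a linear system in which each equation sets a sum of terms $\pm y_j$ equal to zero, with repetitions allowed. In each equation, declare all but at most two terms to be charged. Let $c_j$ be the total number of charged occurrences of $y_j$. If there is a real solution with $y_1\ne0$, then there is an integer solution with $y_1\ne0$ and*
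$$\|y\|_\infty\le2\prod_{j:\,c_j>0}4c_j .$$

*Proof.* Whenever $c_j>0$, replace the charged occurrences of $y_j$ by a new unknown $z_j$, and add the equation $y_j-z_j=0$. After cancelling opposite terms, every equation reads
$$\varepsilon y_i+\varepsilon'y_{i'}+L(z)=0,$$
where $\varepsilon,\varepsilon'$ are signs and either $y$-term may be absent. Introduce unknowns $y_i^+,y_i^-$ and replace this equation by
$$y_i^{\varepsilon}-y_{i'}^{-\varepsilon'}+L(z)=0,\qquad y_{i'}^{\varepsilon'}-y_i^{-\varepsilon}+L(z)=0,$$
omitting absent terms. An old solution gives a new one by $y^\pm=\pm y$. A new solution gives the old solution $(y^+-y^-,2z)$.

In the columns of the $y_i^\pm$, each row has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. These columns thus form a totally unimodular matrix. The column of $z_j$ has $\ell_1$-norm at most $2(c_j+1)\le4c_j$. Laplace expansion along the $z$-columns bounds every minor by $\prod4c_j$.

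By Cramer's rule, the solution space is spanned by vectors whose nonzero entries are minors, up to sign. One of these vectors has $y_1^+\ne y_1^-$. ∎

## 5. Evaluation of the cube

**Proposition 5.1 (Cuts of the cube).** *Let $g$ be a cut of $[0,1]^d$ with $1\le|N(g)|\le k$. After reflections $x_j\mapsto1-x_j$ and positive scaling, $g=w^\top x-t$ with integers $0\le w_j\le t$. One can take $t\le2^{O(k^{1/3})}$. If $\sigma=\log k/\log d\ge3$, one can also take $t\le\sigma^{O(d)}$.*

*Proof.* Reflect so that $w\ge0$. Then $t>0$, so the zeros of $g$ span $\mathbb R^d$ linearly. Each coordinate therefore equals $1$ at some zero, which gives $w_j\le t$.

Let $u_1<\dots<u_n$ be the distinct positive weights, and fix a representative coordinate for each. The origin and the unit vectors of the first $n-1$ representatives lie in $N(g)$, so $n\le k$. Each zero of $g$ gives an equation
$$u_{i_1}+\dots+u_{i_s}=t,\qquad i_1\ge\dots\ge i_s.\tag{3}$$
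We claim that
$$s\le\log(k+1),\qquad i_1i_2\cdots i_r\le r^rk\quad(1\le r\le s).\tag{4}$$
The first bound holds because every proper subset of the $s$ coordinates has weight less than $t$. For the second, consider the tuples $(j_1,\dots,j_r)$ with $0\le j_l<i_l$. Map a tuple to the set of representatives of its nonzero entries. This set has weight less than $t$. Each set has at most $r^r$ preimages, because it leaves at most $r$ choices for each entry. This proves (4).

The coefficient vectors on the left of (3) span $\mathbb R^n$, since the zeros span $\mathbb R^d$. Choose $n$ independent ones. Their equations determine $(u,t)$ up to scale. Order them by nondecreasing $i_1$. By independence, the $m$th equation has $i_1\ge m$.

*The first bound.* Charge $t$ and all terms $u_{i_l}$ with $l\ge3$. Put $a=3k^{1/3}$. In the $m$th equation, (4) gives
$$i_3\le a,\qquad m\,i_3^2\le a^3,\qquad m\,i_4^3\le10a^3$$
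whenever these indices exist. Let $c_j$ count the charged occurrences of $u_j$, so that $c_j=0$ for $j>a$. With $\lambda_j=(j/a)^4$,
$$\sum_j\lambda_jc_j\le\sum_{m\ge1}\min\Bigl\{1,\frac{a^2}{m^2}\Bigr\}+\log(k+1)\sum_{m\ge1}\Bigl(\frac{10}m\Bigr)^{4/3}=O(a).$$
We have $c_j\le\lambda_j^{-1}e^{\lambda_jc_j}$ and $\prod_{j\le a}(a/j)\le e^a$. Hence
$$\prod_{c_j>0}4c_j\le4^a\,e^{4a}\,e^{O(a)}.$$
The unknown $t$ is charged $n\le k$ times. Lemma 4.2 now gives an integer multiple of $(u,t)$ with $0<t\le2^{O(a)}$.

*The second bound.* Let $M$ be the $n\times n$ coefficient matrix. By Cramer's rule we may take $t=|\det M|$. Each row has sum at most $d$, so $t\le d^d$. This is at most $\sigma^{4d}$ if $\sigma\ge d^{1/4}$.

Otherwise put $r=\lceil4\sigma\rceil\le5d^{1/4}$. By (4), $i_r\le rk^{1/r}\le5\sqrt d$ whenever $s\ge r$. Divide the columns of index at most $5\sqrt d$ by $d$. Every row then has sum at most $r$, so $t\le d^{5\sqrt d}r^d=\sigma^{O(d)}$. ∎

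**Lemma 5.2 (Planting a flat simplex).** *Let $M$ be a nonsingular $n\times n$ $0/1$-matrix with at most $s\ge2$ ones in each row. Suppose that $M^{-1}$ has an entry of absolute value $K>1$. If $D=n+s+1<d$ and $k\ge D^s$, then*
$$\delta_k([0,1]^d)\le\frac1{K\sqrt{d-D}}\le\frac{\sqrt{D+1}}{K\sqrt d}.$$

*Proof.* Form the matrix
$$M'=\begin{bmatrix}M&E\\0&J-I\end{bmatrix},$$
where $J$ is the all-ones matrix of order $s+1$ and the $0/1$-matrix $E$ brings every row sum to $s$. Then $M'$ is nonsingular, and its inverse contains $M^{-1}$ as a block. Choose $i$ so that $y=(M')^{-1}e_i$ has $\|y\|_\infty\ge K$.

Pad the rows $p_1,\dots,p_D$ of $M'$ with zeros to obtain points of $\mathbb R^d$. Apart from these, delete every cube vertex that is supported on the first $D$ coordinates and has at most $s$ ones. This deletes at most $D^s$ vertices.

Among the remaining vertices, $\sum_{j\le D}x_j+s\sum_{j>D}x_j$ is minimized exactly at $p_1,\dots,p_D,e_{D+1},\dots,e_d$. These points are linearly independent, so they span a simplex face. Let $F$ be the facet of this simplex that omits $p_i$, and let $(w,t)$ be a certificate of $F$.

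For $j>D$ we have $w_j=t$. For $j\le D$, the vertex $e_d+e_j$ gives $w_j\ge1$. Each $j\le D$ lies in the support of some $p_h$ with $h\ne i$, since otherwise $y=e_j$, contrary to $K>1$. Thus $0<w_j\le t$.

The vector $w'=(w_j-t/s)_{j\le D}$ satisfies $M'w'=\lambda e_i$ with $\lambda\ge1$. Consequently $K\le\|w'\|_\infty\le t$, and $\|w\|\ge K\sqrt{d-D}$. Apply (1). ∎

*Proof of Theorem 3.1.* Write $\rho=1/(\sqrt d\,\delta_k([0,1]^d))$ for the ratio in the theorem, and put $\sigma=\log k/\log d$.

*Upper bounds on $\rho$.* Consider the certificate (2) for a face after a set $X$ of at most $k$ vertices is deleted. The cuts without negative vertices can be scaled to $x_j$ or $1-x_j$. Together they contribute at most $1$ in absolute value to each coordinate.

Any other cut is minimized at some $v\in X$. It has the form $\sum_jw_j\xi_j-t$, where $\xi_j\in\{x_j,1-x_j\}$ vanishes at $v$ and $0\le w_j\le t$. We have $w_j=t$ unless the $j$th neighbor of $v$ belongs to $X$. So the cuts minimized at $v$ lie in a space of dimension at most $k$.

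By independence, at most $\min\{k^2,d+1\}$ cuts in (2) have negative vertices. If $T$ is the bound on $t$ from Proposition 5.1, then (1) gives
$$\rho\le1+\min\{k^2,d+1\}\,T.$$
This proves both upper bounds.

*Lower bound for bounded $k$.* Delete the origin. The segment $[e_1,e_2]$ is the face minimizing $x_1+x_2+2\sum_{j>2}x_j$. Any certificate has $w_1=w_2=t$. The vertices $e_1+e_2$ and $e_j$ give $t\ge1$ and $w_j\ge2$ for $j>2$. Hence $\rho^2\ge(4d-6)/d\ge2$.

*Lower bound for large $k\le d^3$.* Take $s=3$ and $D=\lfloor k^{1/3}\rfloor-1$. We use a triangular matrix of the kind studied in [6]. Let $M$ have order $n=D-4$, with ones in the positions $(i,i)$, $(i,i-1)$ and $(i,i-3)$.

The first column of $M^{-1}$ has entries $(-1)^{i-1}h_i$, where $h_1=1$, $h_i=0$ for $i\le0$, and $h_i=h_{i-1}+h_{i-3}$ for $i>1$. Thus $K\ge2^{\lfloor(n-1)/3\rfloor}$, and Lemma 5.2 gives $\log\rho=\Omega(k^{1/3})$.

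*Lower bound for $k>d^3$.* The case $k=d^3$ gives $\log\rho=\Omega(d)$, which suffices for bounded $\sigma$. Suppose that $\sigma$ is large. Put $s=\lfloor\sigma\rfloor\le d/\log d$ and $m=s-1$.

Alon and Vũ [1] construct nonsingular $0/1$-matrices $A$ of order $m$ whose inverses have an entry of absolute value $m^{(1/2-o(1))m}$. Choose one with $|(A^{-1})_{\alpha\beta}|\ge m^{m/3}$. Let $M$ be block lower bidiagonal, with $L=\lfloor(d-s-2)/m\rfloor$ diagonal blocks $A$ and subdiagonal blocks $e_\beta e_\alpha^\top$.

Each row of $M$ has at most $s$ ones. The $(L,1)$ block of $M^{-1}$ is $\pm A^{-1}(e_\beta e_\alpha^\top A^{-1})^{L-1}$, whose $(\alpha,\beta)$ entry is $\pm((A^{-1})_{\alpha\beta})^L$. Since $Lm\ge d/2$, we get $K\ge m^{d/6}$. Also $D<d$ and $D^s\le k$. Lemma 5.2 gives $\log\rho=\Omega(d\log\sigma)$. ∎

## 6. Evaluation of matroid polytopes

We identify bases with their incidence vectors. We use Greene's exchange theorem [7]: for bases $A,A'$ and $I\subseteq A\setminus A'$, there is $J\subseteq A'\setminus A$ such that $(A\setminus I)\cup J$ and $(A'\setminus J)\cup I$ are both bases.

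**Proposition 6.1 (Cuts of a base polytope).** *A cut $g$ of a matroid base polytope with $|N(g)|\le k$ is a positive multiple of a function $w^\top x-t$ with integer coefficients and $\|w\|_\infty\le2^{O(\sqrt k\log^{3/2}(2k))}$.*

*Proof.* Facets are defined by nonnegativity and rank inequalities [5], so assume $N(g)\ne\emptyset$. Write $g=w^\top x-t$ with real coefficients, and let $B$ be a basis of minimum weight. Put
$$\theta=t-w^\top B>0,\qquad\operatorname{cost}(A)=w^\top(A-B)\ge0,\qquad\Delta(A)=A\,\triangle\,B.$$
Call a basis $A$ *cheap* if $\operatorname{cost}(A)<\theta$. There are at most $k$ cheap bases.

Exchanging between a cheap basis $A$ and $B$ produces two bases whose costs sum to $\operatorname{cost}(A)$. Both are cheap. Different sets $I\subseteq A\setminus B$ give different bases $(A\setminus I)\cup J$, so $|\Delta(A)|\le2\log k$. The union $U$ of the sets $\Delta(A)$ over all cheap bases therefore has at most $2k\log k$ elements.

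For any basis $A$ and any $x\in\Delta(A)$, a single exchange with $B$ *splits $A$ at $x$*. That is, it gives bases $S,A^-$ such that $\Delta(S)=\{x,y\}$ for some $y$, and $\Delta(A)$ is the disjoint union of $\Delta(S)$ and $\Delta(A^-)$. The equation $\operatorname{cost}(A)=\operatorname{cost}(S)+\operatorname{cost}(A^-)$ holds identically in $w$.

*Step 1: choosing what to charge.* Put $\tau=\sqrt{k\log(2k)}$. Let $Z_0$ consist of the elements that lie in $\Delta(A)$ for more than $\tau$ cheap bases $A$. Then $|Z_0|\le2\tau$.

Start with $Z=Z_0$ and $\Gamma=\emptyset$. Call a pair of bases $(A',A'')$ *admissible* if
$$\operatorname{cost}(A')+\operatorname{cost}(A'')\le\theta,\qquad|\Delta(A')\setminus Z|\ge2,\qquad|\Delta(A'')\setminus Z|\ge1.$$
While some admissible pair has $\operatorname{cost}(A'')\notin\Gamma$, add this number to $\Gamma$ and add one element of $\Delta(A'')\setminus Z$ to $Z$.

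We claim that there are at most $4\tau+2\log k+1$ rounds. Suppose there are at least two. Let round $h$ use $(A_h',A_h'')$ and add the element $x_h$. The added elements are distinct, as are the added costs. Let $l$ be the round with the largest added cost, and put $A'=A_l'$. Then
$$\operatorname{cost}(A')+\operatorname{cost}(A_h'')<\theta\qquad(h\ne l).\tag{5}$$
In particular $A'$ is cheap, so at most $2\log k$ of the $x_h$ lie in $\Delta(A')$. Fix distinct $p,q\in\Delta(A')\setminus Z_0$.

If $h\ne l$ and $x_h\notin\Delta(A')$, then $x_h\in A'\triangle A_h''$. Exchange $x_h$ between these two bases. By (5), both resulting bases are cheap. One of them is $T_h=A'\triangle\{x_h,y_h\}$ for some $y_h$, and $\Delta(T_h)$ still contains $p$ or $q$. There are at most $2\tau$ cheap bases with this property, and each equals $T_h$ for at most two indices $h$. The claim follows. At termination, $|Z|+|\Gamma|=O(\tau)$.

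*Step 2: decomposing bases.* Suppose $\operatorname{cost}(A)\le\theta$ and $|\Delta(A)\setminus Z|\ge3$. Split $A$ at an element outside $Z$. If $|\Delta(A^-)\setminus Z|\ge2$, take $(A',A'')=(A^-,S)$. Otherwise $|\Delta(A^-)\setminus Z|=1$ and $|\Delta(S)\setminus Z|=2$, and we take $(A',A'')=(S,A^-)$.

In both cases the pair is admissible, so $\operatorname{cost}(A'')\in\Gamma$. Moreover $|\Delta(A'')\setminus Z|\le2$. Repeating with $A'$, we obtain for every basis of cost at most $\theta$ a partition
$$\Delta(A)=\Delta(A_0)\sqcup\dots\sqcup\Delta(A_r),\qquad|\Delta(A_i)\setminus Z|\le2,\tag{6}$$
where $r\le|\Delta(A)|$ and $\gamma_i:=\operatorname{cost}(A_i)\in\Gamma$ for $i\ge1$.

*Step 3: the linear system.* Regard $\theta$, the members of $\Gamma$, and the weights $w_e$ with $e\notin B\setminus U$ as unknowns. Add an unknown $\alpha_e$ for each $e\in B$. Impose the following equations.

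- (a) For each basis $A$ with $\Delta(A)\subseteq U$ and cost $0$ or $\theta$, use (6). Require $\operatorname{cost}(A_i)=\gamma_i$ for $i\ge1$. Require $\operatorname{cost}(A_0)+\sum_i\gamma_i$ to equal $0$ or $\theta$, respectively.
- (b) For $e\in B\cap U$, require $\alpha_e=w_e+\theta$.
- (c) For each basis $(B\setminus\{e\})\cup\{f\}$ of cost $\theta$, require $w_f=\alpha_e$.

The original values, with $\alpha_e=w_e+\theta$, form a solution with $\theta\ne0$.

Conversely, extend any solution by $w_e=\alpha_e-\theta$ for $e\in B\setminus U$. Every zero $A$ of $g$ then still satisfies $\operatorname{cost}(A)=\theta$. If $\Delta(A)\subseteq U$, this follows from (a). Otherwise split $A$ at an element outside $U$. For the original weights $S$ is not cheap, so $S$ has cost $\theta$ and $A^-$ has cost $0$. These two equations are preserved by (a)–(c). Hence every solution with $\theta>0$ represents a positive multiple of $g$.

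Equations (a) and (b) involve $O(k^2)$ unknowns and have $O(k^2)$ terms each. Keep a maximal independent subfamily of them. In it, charge $\theta$, the members of $\Gamma$, and the $w_e$ with $e\in Z$. Charge nothing in (c). Every equation has at most two uncharged terms. Only $O(\tau)$ unknowns are charged, each $O(k^4)$ times. After a change of sign if necessary, Lemma 4.2 gives an integer solution with $\theta>0$ and entries at most $(2k)^{O(\tau)}$. ∎

*Proof of Theorem 3.2.* The sum (2) has at most $\dim Q+1\le d$ terms. Proposition 6.1 and (1) give the lower bound.

For the example, let $B$ be the path $1,2,\dots,n$. For each $j\le m$, put $h=3j-2$ and add the chords $\{h,h+2\}$ and $\{h,h+3\}$. Call the resulting graph $H$. Each four-node block has five spanning trees with one chord and two with both chords. So the number of spanning trees of $H$ with at most two chords is
$$1+7m+25\binom m2\le13m^2.$$

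In block $j$, either chord can replace either of $\{h,h+1\}$ and $\{h+1,h+2\}$. Name the four resulting changes of the incidence vector $a_j,b_j,c_j,d_j$, so that
$$a_j+d_j=b_j+c_j,\qquad\|d_j-a_j\|=2.$$
The $3m$ vectors $a_j,b_j,c_j$ are linearly independent. Let $\mathcal S$ consist of the trees
$$B+a_i+a_j\ \ (i\ne j),\qquad B+d_j+b_{j+1},\quad B+d_j+c_{j+1}\ \ (j<m),$$
and put $T^*=B+d_1+a_2$. Delete all other spanning trees of $H$ with at most two chords.

Restricting to $H$ and minimizing the number of chords shows that $\mathcal S\cup\{T^*\}$ is the vertex set of a face. Take a linear functional with value $0$ on $a_j$ and $(-2)^{j-1}/2$ on $b_j$ and $c_j$. It is constant on $\mathcal S$ and larger by $1$ at $T^*$. Thus $\operatorname{conv}\mathcal S$ is a face.

For a certificate $(w,t)$ of this face, put $y(v)=w^\top v-(t-w^\top B)/2$. Since $m\ge3$, the first group of trees gives $y(a_j)=0$ for all $j$. The tree $T^*$ gives $y(d_1)\ge1$. The remaining trees give
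$$y(d_{j+1})=y(b_{j+1})+y(c_{j+1})=-2y(d_j).$$
Therefore $2^{m-1}\le|w^\top(d_m-a_m)|\le2\|w\|$, and (1) completes the proof. ∎

## 7. Evaluation of the Birkhoff polytope

We now prove Theorem 3.3. Permuting rows is an isometry, so assume that the deleted vertex is the identity $I$. We view matrix entries as arc weights.

**The lower bound.** Cuts without negative vertices can be scaled to coordinate functions. Let $g$ be a cut with $N(g)=\{I\}$. Using the row-sum equations and scaling, write $g=\langle w,x\rangle-1$ with $w_{ii}=0$. Every directed cycle of length at least two has weight at least $1$. The shortest-path distances $\ell_{ij}\le w_{ij}$ therefore exist and belong to
$$K=\{\ell\in\mathbb R^{n(n-1)}:\ \ell_{ij}+\ell_{jh}\ge\ell_{ih},\ \ \ell_{ij}+\ell_{ji}\ge1\ \text{ for distinct }i,j,h\}.$$

Every point of $K$, completed by a zero diagonal, gives each nonidentity permutation weight at least $1$. The points that give weight exactly $1$ to all zeros of $g$ thus form a face of $K$. This face contains the shortest-path distances, so it contains a minimal nonempty face of $K$.

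A minimal face is the solution set of some of the defining inequalities, taken as equations. Each row of the augmented matrix has exactly three nonzero entries, all $\pm1$. By Cramer's rule and Hadamard's inequality, the minimal face contains a point $w'/t'$ with $w'$ integral, $t'$ a positive integer, and $\|w'\|_\infty\le3^{n(n-1)/2}$. Then $\langle w',x\rangle-t'$ is a positive multiple of $g$.

The sum (2) has at most $n^2$ terms, each of norm at most $n\,3^{n(n-1)/2}$. The lower bound follows from (1).

**A chain of doublings.** For the upper bound, put $m=\lfloor n/58\rfloor$. We fit a chain of $m^2$ cells, each doubling a quantity, on $58m$ nodes. Newman [11] similarly packs a long chain of doublings on few vertices to obtain large torsion in homology. Here the chain must also form a face.

Define a bipartite graph $G$ with *row nodes* and *column nodes*
$$Y=[m]\times\{a_0,a_1,a_2,b_0,b_1,c_0,c_1\},\qquad Z=[m]\times\{1,2,3\}.$$
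Join each $a$-node to all column nodes labelled $1$ or $2$. Join each $b$-node to those labelled $2$ or $3$, and each $c$-node to those labelled $3$ or $1$.

The *cell* $(p,q)$ consists of the edges whose row and column nodes have first coordinates $p$ and $q$. Number the cells $1,\dots,m^2$ along a Hamiltonian path of the $m\times m$ grid. For edge weights $w$, define within cell $j$
$$u_j(a_i)=w(a_i,1)-w(a_i,2),\qquad u_j(b_i)=w(b_i,2)-w(b_i,3),\qquad u_j(c_i)=w(c_i,3)-w(c_i,1).$$
Let $(\mathrm{in}_j,\mathrm{out}_j)$ be $(a_1,a_2)$ for odd $j$ and $(a_2,a_1)$ for even $j$, so that $\mathrm{out}_j=\mathrm{in}_{j+1}$. Put
$$\kappa_j=u_j(\mathrm{in}_j)-u_j(a_0).$$

Call a cycle of $G$ *balanced* if the alternating sum of its edge weights is zero. We use three kinds of cycles, all induced in $G$.

- *Hexagons.* In cell $j$, a triple of row labels $(a,b,c)$ determines the hexagon $1,a,2,b,3,c$. Its alternating sum is $u_j(a)+u_j(b)+u_j(c)$. Take the four triples
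$$(a_0,b_0,c_0),\quad(\mathrm{in}_j,b_1,c_0),\quad(\mathrm{in}_j,b_0,c_1),\quad(\mathrm{out}_j,b_1,c_1).$$
If all four hexagons are balanced, then $u_j(\mathrm{out}_j)-u_j(a_0)=2\kappa_j$.

- *Links.* If cells $j,j+1$ are $(p,q),(p',q)$, take the two $4$-cycles on $(p,r),(p',r),(q,1),(q,2)$ with $r\in\{a_0,\mathrm{out}_j\}$. If they are $(p,q),(p,q')$, take the two $4$-cycles on $(p,a_0),(p,\mathrm{out}_j),(q,\beta),(q',\beta)$ with $\beta\in\{1,2\}$. If both links are balanced, then $\kappa_{j+1}=u_j(\mathrm{out}_j)-u_j(a_0)$.

- *The starter.* Take the $4$-cycle on the labels $a_0,a_1,1,2$ in cell $1$. Its alternating sum is $\kappa_1$, with positive sign on the edge $(a_1,1)$.

Thus
$$\text{if all hexagons and links are balanced, then }\kappa_j=2^{j-1}\kappa_1.\tag{7}$$
These conditions can be met with $\kappa_1=1$. In cell $j$, set
$$w(\mathrm{in}_j,1)=2^{j-1},\qquad w(\mathrm{out}_j,1)=2^j,\qquad w(b_1,2)=w(c_1,3)=-2^{j-1},\tag{8}$$
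and give all other edges weight zero.

**Turning the chain into a face.** Each chosen cycle lies in one cell or in two adjacent cells. Its *anchor* is the cell $(p,q)$ among these with least $p+q$. At most eight cycles have a given anchor. Give them distinct numbers in $\{1,\dots,8\}$, and assign to each cycle $C$ a new node, its *apex*,
$$x(C)=(\text{number of }C,\ \ p+q,\ \ p\bmod3).$$
There are at most $48m$ apexes, hence at most $58m\le n$ nodes in total. Distinct cycles with the same apex have anchors $(p,q),(p',q')$ with $|p-p'|=|q-q'|\ge3$, so they share no node.

Form a digraph $H$ by directing $G$ from $Y$ to $Z$, and adding the arcs $x(C)\to y$ and $z\to x(C)$ for all row nodes $y$ and column nodes $z$ of each chosen cycle $C$. Each edge of $C$ forms a directed triangle with $x(C)$. Let $\mathcal T$ be the set of all these triangles, viewed as cyclic permutations of three nodes. Let $T^*\in\mathcal T$ be the triangle of the starter on the edge $(a_1,1)$.

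We claim that $\mathcal T\setminus\{T^*\}$ is the vertex set of a face $F$ of $P$. First set all off-diagonal coordinates outside $H$ to zero, and then maximize the trace. Every directed cycle of $H$ has length divisible by three, and the identity has been deleted. The vertices of the resulting face are therefore the directed triangles of $H$.

Consider such a triangle $x\to y\to z\to x$. Let $e$ be the second component of $x$, and let $\ell$ be the sum of the first coordinates of $y$ and $z$. The nonnegative integer
$$\psi=(\ell-e)(\ell-e-1)=\ell^2-(2e+1)\ell+e(e+1)$$
is a sum of functions of the three arcs. It is therefore given by a linear functional.

We have $y\in C$ and $z\in C'$ for chosen cycles with $x(C)=x(C')=x$. If $C=C'$, then $yz$ is an edge of $C$, because $C$ is induced. In that case the triangle belongs to $\mathcal T$ and $\psi=0$. If $C\ne C'$, then $\ell-e\in(p-p')+\{0,1,2\}$ with $|p-p'|\ge3$, so $\psi>0$. Hence $\operatorname{conv}\mathcal T$ is a face.

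Finally, start from the weights (8). For each balanced cycle, the arcs to and from its apex can be weighted so that all its triangles have weight zero. For the starter, do this for the three triangles other than $T^*$, which then has weight $\kappa_1=1$. Different cycles use different apex arcs, so these choices are compatible. This proves the claim.

**The upper bound.** Let $(w,t)$ be any certificate of $F$. Its value at the triangle $x\to y\to z\to x$ is
$$\operatorname{tr}w+(w_{xy}-w_{xx})+(w_{yz}-w_{yy})+(w_{zx}-w_{zz}).$$
In the alternating sum over the triangles of a chosen cycle, only the terms $w_{yz}$ survive. Hence all hexagons and links are balanced, and $\kappa_1=\langle w,T^*\rangle-t\ge1$.

By (7), $\kappa_{m^2}\ge2^{m^2-1}$. This quantity is a signed sum of four distinct entries of $w$, so $\|w\|\ge2^{m^2-2}$. Together with (1), this proves Theorem 3.3. ∎

## 8. Consequences and scope

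**What the bounds resolve.** The cube's width can be transferred to a vertex subset at a price that depends only on the number of missing vertices. In particular, the width stays inverse-polynomial in $d$ under every deletion of $k=k(d)$ vertices if and only if $k=O(\log^3d)$.

No analogue holds for perfect matchings of complete bipartite graphs, and hence none holds for the intersection of two matroids. Linear optimization remains polynomial after the single deletion in Theorem 3.3 [2]. Frank–Wolfe steps are thus still cheap, while the guaranteed linear rate becomes exponentially poor.

**Facet coefficients.** Benchetrit et al. [3] say that $S\subseteq\{0,1\}^d$ has *notch* at most $p$ if it meets every $p$-dimensional face of the cube. They show that the integer facet coefficients of $\operatorname{conv}S$ are bounded for notch $3$ and unbounded for notch $7$. They ask about notches $4$, $5$ and $6$.

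Our construction with $s=3$ deletes only points with at most three ones, so it has notch at most $4$. For $d=D+1$, its width is $2^{-\Omega(d)}$. Every face has a certificate that is a sum of at most $d$ primitive integer facet inequalities. Some facet therefore has a coefficient of size $2^{\Omega(d)}$, so the coefficients are already unbounded at notch $4$. With Proposition 5.1, the largest coefficient after $k$ deletions, over all dimensions, is $2^{\Theta(k^{1/3})}$.

**What the bounds do not resolve.** The exponents in Theorem 3.2 differ by a factor of order $\log^{3/2}k$. We have not optimized the constants in the other two theorems. Our upper bounds concern the width, and they are not iteration lower bounds for a particular algorithm.

## 9. Conclusion

The monotonicity conjecture has a quantitative replacement, and its strength depends on the containing polytope. The worst loss from $k$ deletions has exponent $\Theta(k^{1/3})$ for cubes. Up to factors polynomial in the dimension, it has exponent $k^{1/2+o(1)}$ for matroids. For the Birkhoff polytope, one deletion already costs a factor $2^{\Theta(n^2)}$. It remains open whether the matroid exponent is $\Theta(\sqrt k)$.

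## 10. Disclosure

The results and the text were produced by an AI system. The proofs use no computer calculations and have not been independently refereed.

## References

1. N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 1997.
2. G. Angulo, S. Ahmed, S. S. Dey and V. Kaibel. Forbidden vertices. arXiv:1309.2545.
3. Y. Benchetrit, S. Fiorini, T. Huynh and S. Weltge. Characterizing polytopes in the 0/1-cube with bounded Chvátal–Gomory rank. arXiv:1611.06593.
4. A. Deza, D. Martínez-Rubio, J. Peña and E. Wirth. Facial distance and diameter. arXiv:2609.32440.
5. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
6. R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra Appl.* 62, 1984.
7. C. Greene. A multiple exchange property for bases. *Proc. Amer. Math. Soc.* 39, 1973.
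8. D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Program.* 62, 1993.
9. G. Iommazzo, D. Martínez-Rubio, F. Criado, E. Wirth and S. Pokutta. Linear convergence of the Frank–Wolfe algorithm over product polytopes. *AISTATS*, 2026.
10. S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *Advances in Neural Information Processing Systems* 28, 2015.
11. A. Newman. Small simplicial complexes with large torsion in homology. *Discrete Comput. Geom.* 62, 2019.
12. J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. *Math. Oper. Res.* 44, 2019.
13. J. Peña and E. Wirth. Calculus of the facial distance. arXiv:2608.28971.
14. L. Rademacher and C. Shu. The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.
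15. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
16. J. Zhao. Pyramidal width can increase under vertex insertion. arXiv:2607.29555.
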